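# Polyhedrality and the approximate proper subdifferential of the difference of two vector convex mappings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ed-dahdah, Laghdir, Mabrouk and Ammar stated a star-difference formula for the approximate proper subdifferential of a difference $F-G$ of vector convex mappings. We determine its exact range of validity when $G$ is a continuous convex mapping from a locally convex space into $\mathbb R^m$, $m\ge2$, ordered by a closed pointed convex cone with nonempty interior. Every such $G$ satisfies the published hypotheses, but the formula holds for all convex $F$ if and only if $G$ is polyhedral. We also construct sublinear mappings from $\mathbb R^4$ into $\mathbb R^2$ for which the right-hand side of the formula is not a Borel set, whereas the left-hand side is $F_\sigma$. Polyhedrality is likewise the criterion for sufficiency of the associated optimality conditions, for DC programs whose feasible set is finite-dimensional or the whole space, and for fractional programs on compact convex subsets of $\mathbb R^n$.

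**Keywords.** Approximate proper subdifferential; DC programming; Polyhedral mapping; Star difference; Vector optimization.

**2020 Mathematics Subject Classification.** 90C29, 90C46, 90C26.

## 1. Introduction

Global optimality for a difference of convex functions (DC) can be decided by comparing the approximate subdifferentials of its two terms. In [1], Hiriart-Urruty proved this for real functions, and in [2], Martínez-Legaz and Seeger obtained the corresponding subdifferential formula. In [3], El Maghri extended the criterion to weak efficiency, and in [4], El Maghri and Sellak treated efficiency. In [5], Gutiérrez et al. introduced a notion of Henig approximate proper efficiency and studied it for differences of vector mappings. In [6], Ammar et al. dealt with the strong subdifferential.

Our starting point is the formula

$$\partial^p_\varepsilon(F-G)(x_0)=\bigcap_{\mu\in W_+}\big\{A\in L(X,W):\ A+\partial^s_\mu G(x_0)\subseteq\partial^p_{\mu+\varepsilon}F(x_0)\big\},\tag{1.1}$$

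where $\partial^p$ and $\partial^s$ denote the proper and strong subdifferentials. Ed-dahdah et al. [7, Theorem 3.1] state it for star lower semicontinuous convex $F$ and $G$, with $G$ regularly subdifferentiable. However, the scalarizing functional in [7, (3.5)] depends on $\mu$ and on the subgradient of $G$, and it is afterwards treated as fixed. It is natural to ask which further assumptions on $G$ make (1.1) true.

We answer this question for continuous convex $G$ with values in $\mathbb R^m$, $m\geq2$, ordered by any closed pointed convex cone with nonempty interior. Formula (1.1) holds for all $F$ exactly when $G$ has finitely many affine pieces. Sufficiency is easy. The substance of the result is a construction that gives a continuous convex counterexample $F$ for *every* other $G$, on every separated locally convex space. It covers all smooth nonaffine $G$, and also mappings that are polyhedral on each finite-dimensional subspace. Any tolerance $\varepsilon\in\operatorname{int}W_+$ can be prescribed, and so can the point $x_0$, with at most one exception. Our second result shows that the right-hand side of (1.1) can meet a circle of operators in an arbitrary coanalytic set, while the left-hand side misses that circle.

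The first result is in the spirit of the characterizations of polyhedrality by Klee [8] and Ernst [9], although we do not use them. It contrasts with the weak analogue of (1.1), which holds for all the mappings $G$ considered here by El Maghri's criterion (see [3] and [4, Theorem 2]). We do not treat extended-valued $G$ or infinite-dimensional $W$.

Section 2 contains the notation and two lemmas. Section 3 proves the main results. Sections 4 and 5 apply them to the optimality conditions of [7] for constrained DC programs and for fractional programs.

## 2. Preliminaries

Throughout, $X\ne\{0\}$ is a real separated locally convex space, and $W=\mathbb R^m$, $m\ge2$, carries the Euclidean norm $|\cdot|$. The order $\le$ on $W$ is induced by a closed pointed convex cone $W_+$ with nonempty interior. Its polar cone $W_+^*$ has the same properties, and $\operatorname{int}W_+^*$ is the strict polar cone. We fix $v\in\operatorname{int}W_+^*$. The base $\Theta:=\{z\in W_+:\langle v,z\rangle=1\}$ is compact, so there is $\kappa>0$ with

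$$|z|\le\kappa\langle v,z\rangle,\qquad\forall z\in W_+.\tag{2.1}$$

We denote by $L(X,W)$ the continuous linear operators. The set $\Gamma_0(X,W_+)$ consists of the proper $W_+$-convex mappings $F:X\to W\cup\{+\infty_W\}$ such that $w\circ F$ is lower semicontinuous for all $w\in W_+^*$. Its finite-valued continuous members form $\Gamma_c(X,W_+)$. The vector indicator mapping of a set $S$ is written $\delta_S$.

Call a set $M\subseteq W$ *safe* if there is a convex cone $\hat W\ne W$ such that

$$W_+\setminus\{0\}\subseteq\operatorname{int}\hat W\quad\text{and}\quad M\cap-(\hat W\setminus l(\hat W))=\emptyset,$$

where $l(\hat W):=\hat W\cap-\hat W$. For $x_0\in\operatorname{dom}F$, $\varepsilon\in W$ and $A\in L(X,W)$, consider the set

$$\{F(x)-F(x_0)-A(x-x_0)+\varepsilon:\ x\in\operatorname{dom}F\}.$$

As in [7], $A\in\partial^s_\varepsilon F(x_0)$ if this set lies in $W_+$, and $A\in\partial^p_\varepsilon F(x_0)$ if it is safe. These definitions do not require convexity. A point $x_0\in S$ is *properly $\varepsilon$-efficient* for $F$ on $S$ if $0\in\partial^p_\varepsilon(F+\delta_S)(x_0)$.

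For integers $j>|v|$, we define a decreasing sequence of open convex cones by

$$O_j:=\{t(z+y):\ t>0,\ z\in\Theta,\ |y|<1/j\}.$$

The following description of safe sets is classical in substance; see Henig [10].

**Lemma 2.1.** *For $M\subseteq W$, the following are equivalent:*

(i) *$M$ is safe;*

(ii) *there are no $z_k\in M$, $t_k>0$ and $d\in W_+\setminus\{0\}$ with $z_k/t_k\to-d$;*

(iii) *$M\cap-O_j=\emptyset$ for some $j$.*

*Proof.* An interior point of a convex cone $\hat W\ne W$ does not belong to $l(\hat W)$, so (i) implies (ii). The compactness of $\Theta$ shows that (ii) implies (iii). Finally, $v$ is positive on $O_j$, so (iii) gives (i) with $\hat W=O_j\cup\{0\}$. $\square$

Consequently, subsets and finite unions of safe sets are safe, and $M+W_+$ is safe whenever $M$ is. The half-space $\{z:\langle w,z\rangle\ge0\}$ is safe for every $w\in\operatorname{int}W_+^*$.

From now on, $G\in\Gamma_c(X,W_+)$ and $g:=v\circ G$. Let $\mathcal A(G)$ be the set of continuous affine mappings $a\le G$, and let $\mathcal A(g)$ be the set of continuous affine functions $\alpha\le g$. A minorant is *exact* at $x$ if equality holds there. Since $g$ is continuous, it has an exact minorant at each point.

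**Definition 2.1.** The mapping $G$ is *polyhedral on* $S\subseteq X$ if there are finitely many members of $\mathcal A(G)$ such that, at each point of $S$, one of them is exact. The same definition applies to real functions.

For $W_+=\mathbb R^m_+$ and $S=X$, this means that each component of $G$ is a maximum of finitely many continuous affine functions.

The next lemma is a version, for all affine minorants, of the subgradient lifting results of Valadier [11] and Zowe [12].

**Lemma 2.2.** *Every $\alpha\in\mathcal A(g)$ equals $v\circ a$ for some $a\in\mathcal A(G)$.*

*Proof.* Let $E$ be a finite-dimensional subspace of $X$. Let $D$ be the set of functions $v\circ a$, where $a:E\to W$ is affine and $a\le G|_E$. By (2.1), such mappings satisfy

$$|G(x)-a(x)|\le\kappa\big(g(x)-\langle v,a(x)\rangle\big).\tag{2.2}$$

Hence $D$ is closed. It is also convex and stable under subtraction of nonnegative constants.

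Since $W_+^*$ contains a basis of $W$, the mapping $G|_E$ is differentiable almost everywhere. Its tangent mappings are minorants, as one sees by composing with each $w\in W_+^*$. Thus the finite convex function $\sup D$ agrees with $g$ on a dense subset of $E$, and hence on $E$. The set $\{(p,r)\in E^*\times\mathbb R:p-r\in D\}$ is therefore the epigraph of a closed proper convex function whose conjugate is $g|_E$. By biconjugation, $D$ contains every affine minorant of $g|_E$.

Now consider the compact product

$$\prod_{x\in X}\{z\in W:\ z\le G(x),\ \langle v,z\rangle=\alpha(x)\}.$$

For each $E$, the elements that are affine on $E$ form a nonempty closed subset. These subsets have the finite intersection property. A common element $a$ is an affine minorant of $G$ with $v\circ a=\alpha$. It is locally bounded by (2.2), and hence continuous. $\square$

**Remark 2.1.** (i) By Lemma 2.2 and (2.2), $G$ is polyhedral on $S$ if and only if $g$ is.

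(ii) Let $\lambda\geq 0$ and $x^*\in\partial_\lambda g(x_0)$. Lifting the minorant $g(x_0)-\lambda+\langle x^*,\cdot-x_0\rangle$ gives $\mu\in W_+$ and $B\in\partial^s_\mu G(x_0)$ with $\langle v,\mu\rangle=\lambda$ and $v\circ B=x^*$. As $v\in\operatorname{int}W_+^*$ is arbitrary, $G$ is $p$-regular $\lambda$-subdifferentiable at every point in the sense of [7]. Thus $G$ satisfies all the hypotheses under which (1.1) is stated there.

## 3. The approximate proper subdifferential formula and polyhedral mappings

We write $R_\varepsilon(F,G)(x_0)$ for the right-hand side of (1.1). Our main result is the following.

**Theorem 3.1.** *Let $G\in\Gamma_c(X,W_+)$, and let $S\subseteq X$ be closed and convex with at least two points. Assume that $S=X$ or that $S$ is finite-dimensional. Put $\mathcal F_S:=\{F_0+\delta_S:F_0\in\Gamma_c(X,W_+)\}$. The following are equivalent:*

(i) *$G$ is polyhedral on $S$;*

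(ii) *(1.1) holds for all $F\in\Gamma_0(X,W_+)$ with $\operatorname{dom}F\subseteq S$, all $x_0\in\operatorname{dom}F$ and all $\varepsilon\in W$;*

(iii) *there is a point $x_0\in S$ at which (1.1) holds for all $F\in\mathcal F_S$ and all $\varepsilon\in W_+$;*

(iv) *for some $\varepsilon\in\operatorname{int}W_+$, there are two distinct points of $S$ at which (1.1) holds for all $F\in\mathcal F_S$.*

*If $S$ is compact and finite-dimensional, they are also equivalent to:*

(v) *(1.1) holds with $\varepsilon=0$ for all $F\in\mathcal F_S$ and all $x_0\in S$.*

We first restate both sides of (1.1). The rule $a=G(x_0)-\mu+B(\cdot-x_0)$ identifies the pairs $(\mu,B)$, where $\mu\in W_+$ and $B\in\partial^s_\mu G(x_0)$, with the members of $\mathcal A(G)$. Given $A\in L(X,W)$, put

$$\tilde F:=F-F(x_0)+G(x_0)-A(\cdot-x_0)+\varepsilon.$$

Then

$$\begin{aligned}A\in\partial^p_\varepsilon(F-G)(x_0)&\iff(\tilde F-G)(\operatorname{dom}F)\text{ is safe},\\ A\in R_\varepsilon(F,G)(x_0)&\iff(\tilde F-a)(\operatorname{dom}F)\text{ is safe for every }a\in\mathcal A(G).\end{aligned}\tag{3.1}$$

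The counterexample will be built along a sequence $(x_k)$ in $S$, using a minorant $\alpha_0\in\mathcal A(g)$ such that

$$t_k:=(g-\alpha_0)(x_k)>0,\qquad\forall k.\tag{3.2}$$

We need one of the following two properties. Both pass to subsequences.

**(I)** There are $\rho_k>0$ with $\rho_k=o(t_k)$ such that $\sup_k(\alpha-\alpha_0)(x_k)/\rho_k<+\infty$ for every $\alpha\in\mathcal A(g)$.

**(II)** There is a continuous affine function $\ell$ with $\ell(x_k)/t_k\to1$, and

$$\liminf_k\ (g-\alpha)(x_k)/t_k>0,\qquad\forall\alpha\in\mathcal A(g).\tag{3.3}$$

The next two lemmas provide such sequences. The first uses a sequential form of the familiar lexicographic description of ordered vector spaces [13].

**Lemma 3.1.** *Let $S$ be a finite-dimensional convex set on which $g$ is not polyhedral. Then there are $x_k\in S$ and $\alpha_0\in\mathcal A(g)$ satisfying (3.2), (3.3), and one of (I) and (II).*

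*Proof.* Let $E$ be the affine hull of $S$. The points of $S$ at which $g|_E$ is differentiable are dense in $S$. A minorant that is exact at such a point coincides on $E$ with the tangent function there. If there were only finitely many such tangent functions, continuity would make $g$ polyhedral on $S$. We may therefore choose differentiability points $x_k\in S$ with pairwise distinct tangent functions. Each $\alpha\in\mathcal A(g)$ is then exact at no more than one $x_k$.

Let $V$ be a finite-dimensional space of real functions on $E$. We claim that, after passing to a subsequence, there are $e_1,\dots,e_n\in V$, $n\ge0$, such that

- $e_j(x_k)>0$ for all $j,k$, and $e_{j+1}(x_k)=o(e_j(x_k))$ for $j<n$;
- every $e\in V$ agrees on $\{x_k\}$ with a linear combination of the $e_j$.

We use induction on $\dim V$. Let $\xi_k\in V^*$ be evaluation at $x_k$. If infinitely many $\xi_k$ vanish, we keep those terms and take $n=0$. Otherwise, we may assume that $\xi_k/\|\xi_k\|\to\xi$. Choose $e_1$ with $\xi(e_1)=1$. Then $e_1(x_k)>0$ eventually, and $e(x_k)=o(e_1(x_k))$ for $e\in\ker\xi$. The induction hypothesis for $\ker\xi$ proves the claim.

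Take for $V$ the span of $g|_E$ and the affine functions on $E$. Every $e\in V$ that does not vanish identically on $\{x_k\}$ has a unique *index* $j$ for which $e(x_k)/e_j(x_k)$ has a finite nonzero limit. In particular, each $g-\alpha$ has an index. Choose $\alpha_0$ so that the index $j$ of $g-\alpha_0$ is as large as possible. After deleting at most one term, (3.2) and (3.3) hold.

If some affine function on $E$ has index $j$, a multiple of it, extended continuously to $X$, gives (II).

Otherwise, let $\alpha\in\mathcal A(g)$. If $\alpha-\alpha_0$ has index less than $j$, then $(\alpha-\alpha_0)(x_k)$ is eventually negative, because it is at most $t_k$. In the remaining cases, $\alpha-\alpha_0$ has index greater than $j$ or vanishes on $\{x_k\}$. Hence (I) holds, with $\rho_k=e_{j+1}(x_k)$ if $j<n$, and with $\rho_k=t_k/k$ if $j=n$. $\square$

For the second lemma we use Choquet's lemma [14]. It states that, in a compact convex subset of a separated locally convex space, the open slices containing an extreme point form a base of its neighborhoods. An open slice is the intersection of the set with an open half-space.

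**Lemma 3.2.** *Suppose that the linear parts of the members of $\mathcal A(g)$ span an infinite-dimensional space. Then there are $x_k\in X$ and $\alpha_0\in\mathcal A(g)$ satisfying (3.2) such that, for every $\alpha\in\mathcal A(g)$,*

$$\alpha(x_k)\le\alpha_0(x_k)\quad\text{for all large }k.\tag{3.4}$$

*In particular, (I) holds with $\rho_k=t_k/k$.*

*Proof.* Choose a subspace $Y\subseteq X$ of countable dimension on which these linear parts still span an infinite-dimensional space. The space $\mathcal E$ of all affine functions on $Y$, with pointwise convergence, is locally convex and metrizable. Put

$$K:=\{\beta\in\mathcal E:\ \beta\le g|_Y,\ \beta(0)\ge g(0)-1\}.$$

This closed convex set is compact, since $2g(0)-2-g(-y)\le\beta(y)\le g(y)$ for $\beta\in K$.

Let $\alpha_0$ be an extreme point of the nonempty face $\{\beta\in K:\beta(0)=g(0)\}$. By the Hahn–Banach theorem, it extends to a member of $\mathcal A(g)$, which we also call $\alpha_0$. Put $K_0:=K-\alpha_0$ and $T:=\mathbb R_+K_0$. The cone $T$ contains $(\alpha-\alpha_0)|_Y$ for every $\alpha\in\mathcal A(g)$. So it is infinite-dimensional and contains the constant $-1$. Moreover, $\beta(0)\le0$ for all $\beta\in T$.

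We claim that there are continuous linear functionals $\psi_k$ on $\mathcal E$ such that

$$\sup_T\psi_k>0\ \text{ for all }k,\qquad\text{each }\beta\in T\text{ has }\psi_k(\beta)\le0\text{ for all large }k.\tag{3.5}$$

Choose open slices $\Sigma_k\ne K_0$ of $K_0$ that contain $0$ and whose diameters tend to zero. The set $L_k:=K_0\setminus\Sigma_k$ is compact and convex and omits $0$. Therefore $T_k:=\mathbb R_+L_k$ is a closed convex cone. Each element of $T$ belongs to $T_k$ for all large $k$. If $T_k\ne T$ for every $k$, separating a point of $T\setminus T_k$ from $T_k$ gives (3.5).

Suppose instead that $T=T_n$ for some $n$. Take a continuous linear functional $\varphi$ that is positive on $L_n$. The base

$$P:=\{\beta\in T:\varphi(\beta)=1\}=\{\beta/\varphi(\beta):\beta\in L_n\}$$

is compact, convex and infinite-dimensional. By the Krein–Milman theorem, it has infinitely many extreme points. Among them we can choose a sequence with pairwise disjoint neighborhoods. Choquet's lemma gives pairwise disjoint nonempty slices $\{\beta\in P:\chi_k(\beta)>\theta_k\}$. Then $\psi_k:=\chi_k-\theta_k\varphi$ satisfies (3.5), and the claim is proved.

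Since $-1\in T$, we may assume that $\psi_k(1)\ge0$ for all $k$. Adding to $\psi_k$ a sufficiently small positive multiple of $\beta\mapsto\beta(0)$ preserves (3.5) and makes $\psi_k(1)>0$. Each $\psi_k$ is a finite linear combination of evaluations, so $\psi_k(\beta)=\psi_k(1)\beta(x_k)$ for some $x_k\in Y$. The two parts of (3.5) now give (3.2) and (3.4). $\square$

We can now construct the mapping $F$.

**Proposition 3.1.** *Let $G$ and $S$ be as in Theorem 3.1, and suppose that $G$ is not polyhedral on $S$. Then there are $F\in\Gamma_c(X,W_+)$, $x_k\in S$, $t_k>0$ and $d\in W_+\setminus\{0\}$ such that*

(a) *for each $a\in\mathcal A(G)$, there is $w_a\in\operatorname{int}W_+^*$ with $w_a\circ(F-a)\ge0$ on $X$;*

(b) *$(F-G)(x_k)/t_k\to-d$;*

(c) *if a subsequence of $(x_k)$ converges weakly to $\bar x$, then $F(\bar x)=G(\bar x)$.*

*Proof.* By Remark 2.1, $g$ is not polyhedral on $S$. If $S$ is finite-dimensional, we apply Lemma 3.1. If $S=X$, we apply Lemma 3.2 when its hypothesis holds. When it does not, the common kernel of the linear parts of the minorants has a finite-dimensional complement $E$. Both $g$ and its minorants are invariant under translations by this kernel. Hence $g$ is not polyhedral on $E$, and we apply Lemma 3.1 to $E$.

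In every case we obtain (3.2) together with (I) or (II). By Lemma 2.2, $\alpha_0=v\circ a_0$ with $a_0\in\mathcal A(G)$. The vectors $(G-a_0)(x_k)/t_k$ lie in $\Theta$, so we may assume that they converge to some $u_0\in\Theta$.

*Step 1.* We find a continuous affine mapping $\Phi:X\to W$, vectors $u,c\in W_+$ and $w\in W_+^*$ with $\langle w,c\rangle=1$, and numbers $r_k>0$ with $r_k=o(t_k)$, having two properties. First,

$$(G-\Phi)(x_k)/t_k\to u\quad\text{and}\quad d:=u-\langle w,u\rangle c\in W_+\setminus\{0\}.\tag{3.6}$$

Second, for each $a\in\mathcal A(G)$ there is $M_a\ge1$ such that

$$\langle v,(a-\Phi)(x_k)\rangle\le M_a\big(\langle w,(G-a)(x_k)\rangle+r_k\big),\qquad\forall k.\tag{3.7}$$

In case (I), take $\Phi=a_0$, $u=u_0$ and $r_k=\rho_k$. Since $m\ge2$, there is $c\in\operatorname{int}W_+$ that is not a multiple of $u$. Let $w$ minimize $\langle\cdot,u\rangle$ on the compact base $\{w'\in W_+^*:\langle w',c\rangle=1\}$. Every element of this base is nonnegative at $d$, so $d\in W_+$. The choice of $c$ gives $d\ne0$. Inequality (3.7) follows from (I) with $\alpha=v\circ a$.

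In case (II), write $v=w_1+w_2$, where $w_1$ and $w_2$ are nonzero boundary points of $W_+^*$. Such a decomposition comes from a chord through $v$ in a compact base of $W_+^*$, which exists because $m\ge2$. We claim that, along a subsequence, some $w\in\{w_1,w_2\}$ satisfies

$$\liminf_k\ \langle w,(G-a)(x_k)\rangle/t_k>0,\qquad\forall a\in\mathcal A(G).\tag{3.8}$$

If $w_1$ does not, then $\langle w_1,(G-a_1)(x_k)\rangle=o(t_k)$ along a subsequence, for some $a_1\in\mathcal A(G)$. For every $a\in\mathcal A(G)$, the function $w_1\circ a_1+w_2\circ a$ belongs to $\mathcal A(g)$. Applying (3.3) to it proves (3.8) for $w_2$ along this subsequence.

Since $w$ is a nonzero boundary point of $W_+^*$, there are $u\in W_+\setminus\{0\}$ with $\langle w,u\rangle=0$ and $c\in W_+$ with $\langle w,c\rangle=1$. Put

$$\Phi(x):=a_0(x)+\ell(x)(u_0-u),\qquad r_k:=t_k/k.$$

Then (3.6) holds with $d=u$. The left-hand side of (3.7) is at most $\langle v,(G-\Phi)(x_k)\rangle=O(t_k)$. Hence (3.8) gives (3.7) for large $k$. Increasing $M_a$ covers the other indices, since $r_k>0$.

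*Step 2.* Consider the continuous convex functions

$$\gamma:=\max\{0,w\circ(G-\Phi)\},\qquad\omega:=\max\{0,v\circ(G-\Phi)\}.$$

Let $\mathcal B$ be the set of continuous affine functions $b$ such that

$$b\le\gamma+\omega\ \text{ on }X,\qquad b(x_k)\le\gamma(x_k)+r_k\ \text{ for all }k.$$

Define

$$f:=\sup\mathcal B,\qquad F(x):=\Phi(x)+f(x)c.$$

The set $\mathcal B$ contains all continuous affine minorants of $\gamma$, so $0\le\gamma\le f\le\gamma+\omega$. Thus $f$ is convex and locally bounded, hence continuous, and $F\in\Gamma_c(X,W_+)$. Moreover, $\gamma(x_k)\le f(x_k)\le\gamma(x_k)+r_k$ gives $f(x_k)/t_k\to\langle w,u\rangle$. Together with (3.6), this proves (b).

Given $a\in\mathcal A(G)$, put $w_a:=w+v/M_a\in\operatorname{int}W_+^*$ and $b:=w_a\circ(a-\Phi)$. Since $a\le G$ and $M_a\ge1$, we have $b\le\gamma+\omega$. By (3.7),

$$b(x_k)\le\langle w,(a-\Phi)(x_k)\rangle+\langle w,(G-a)(x_k)\rangle+r_k\le\gamma(x_k)+r_k.$$

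Hence $b\in\mathcal B$, and

$$w_a\circ(F-a)=\langle w_a,c\rangle f-b\ge f-b\ge0.$$

This proves (a).

*Step 3.* Let a subsequence converge weakly to $\bar x$. If it comes from Lemma 3.1, it lies in a finite-dimensional set and so converges in $X$. Apply (3.3) to a minorant that is exact at $\bar x$. This gives $t_k\to0$ along the subsequence, and (b) yields $F(\bar x)=G(\bar x)$.

If it comes from Lemma 3.2, we used case (I), so $\Phi=a_0$. By (3.4), $\alpha(\bar x)\le\alpha_0(\bar x)$ for all $\alpha\in\mathcal A(g)$. Thus $\alpha_0(\bar x)=g(\bar x)$, and $\Phi(\bar x)=G(\bar x)$ by (2.2). It follows that $\gamma(\bar x)=\omega(\bar x)=f(\bar x)=0$, which proves (c). $\square$

*Proof of Theorem 3.1.* For $a\in\mathcal A(G)$, we have

$$(\tilde F-a)(\operatorname{dom}F)\subseteq(\tilde F-G)(\operatorname{dom}F)+W_+.$$

By (3.1), the inclusion "$\subseteq$" in (1.1) therefore always holds, as shown in [7]. Under (i), the set $(\tilde F-G)(\operatorname{dom}F)$ lies in the union of finitely many sets $(\tilde F-a)(\operatorname{dom}F)$. This gives the reverse inclusion. Hence (i) implies (ii), which implies (iii), (iv) and (v).

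Suppose that (i) fails, and take $F$ and $(x_k)$ from Proposition 3.1. Let $F_0\in\Gamma_c(X,W_+)$ be any mapping that satisfies (a), and satisfies (b) along a subsequence for some $d\in W_+\setminus\{0\}$. For $x_0\in S$, $\varepsilon=(F_0-G)(x_0)$ and $A=0$, we have $\tilde F_0=F_0$. Then (3.1) and Lemma 2.1 give

$$0\in R_\varepsilon(F_0,G)(x_0)\subseteq R_\varepsilon(F_0+\delta_S,G)(x_0),\qquad0\notin\partial^p_\varepsilon(F_0+\delta_S-G)(x_0).\tag{3.9}$$

If a subsequence of $(x_k)$ converges weakly to $x_0$, then (c) gives (3.9) with $F_0=F$ and $\varepsilon=0$. In particular, (v) fails when $S$ is compact and finite-dimensional.

Now suppose that $(x_k)$ does not converge weakly to $x_0$, and let $\varepsilon\in\operatorname{int}W_+$ be arbitrary. There is $x^*\in X^*$ with $\langle x^*,x_k-x_0\rangle\le-1$ along a subsequence. Choose $\theta\in(0,1)$ so small that $\zeta:=\varepsilon-\theta(F-G)(x_0)\in W_+$, and put

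$$F_0(x):=(1-\theta)G(x)+\theta F(x)+\max\{0,1+\langle x^*,x-x_0\rangle\}\,\zeta.$$

This mapping satisfies (a), because $F_0-a\ge\theta(F-a)$. Along the subsequence, it satisfies (b) with $\theta d$ in place of $d$. Also $(F_0-G)(x_0)=\varepsilon$, so (3.9) holds.

The two cases cover every $x_0\in S$, so (iii) fails. A sequence has at most one weak limit, so (iv) fails as well. $\square$

Taking $S=X$, the proof gives the following statement.

**Corollary 3.1.** *Let $G\in\Gamma_c(X,W_+)$ be nonpolyhedral on $X$. For all $x_0\in X$ with at most one exception, and all $\varepsilon\in\operatorname{int}W_+$, there is $F\in\Gamma_c(X,W_+)$ for which (1.1) fails. At the exceptional point, if there is one, such an $F$ exists for $\varepsilon=0$.*

We next measure how different the two sides of (1.1) can be. A set is *coanalytic* if its complement is analytic, that is, a continuous image of a Borel subset of a Polish space. We use two classical facts [15, Section 14]. A circle has coanalytic subsets that are not Borel. Every analytic subset of a circle is the projection of a $G_\delta$ subset of its product with any given nondegenerate compact interval.

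Let $\mathbb T:=\{q\in\mathbb R^3:|q|=1,\ q_3=0\}$. For $q\in\mathbb T$, define $A_q:\mathbb R^3\times\mathbb R\to\mathbb R^2$ by $A_q(y,s):=(\langle q,y\rangle+s,0)$.

**Theorem 3.2.** (i) *If $X$ is finite-dimensional, $F\in\Gamma_0(X,W_+)$, $G\in\Gamma_c(X,W_+)$ and $x_0\in\operatorname{dom}F$, then $\partial^p_\varepsilon(F-G)(x_0)$ is $F_\sigma$ and $R_\varepsilon(F,G)(x_0)$ is coanalytic.*

(ii) *Let $X=\mathbb R^3\times\mathbb R$, $W_+=\mathbb R^2_+$ and $G(y,s):=(|y|,0)$. For every coanalytic $Q\subseteq\mathbb T$, there is a sublinear $f:X\to\mathbb R$ such that $F:=(0,f)$ satisfies*

$$\{q\in\mathbb T:A_q\in R_0(F,G)(0)\}=Q,\qquad\{q\in\mathbb T:A_q\in\partial^p_0(F-G)(0)\}=\emptyset.$$

*In particular, $R_0(F,G)(0)$ need not be Borel.*

*Proof.* (i) We use (3.1) and Lemma 2.1(iii). For each $j$, the condition $(\tilde F-G)(\operatorname{dom}F)\cap-O_j=\emptyset$ is closed in $A$, which proves the first assertion. Similarly, the pairs $(A,a)$ for which $(\tilde F-a)(\operatorname{dom}F)$ is not safe form a $G_\delta$ subset of the Polish space $L(X,W)\times\mathcal A(G)$. Its projection is the complement of $R_\varepsilon(F,G)(x_0)$.

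(ii) Let $\mathbb B$ be the closed unit ball of $\mathbb R^3$, and let $U:=\operatorname{conv}\mathbb T+\mathbb B$. For $(q,h)\in\mathbb T\times[0,\frac12]$, put

$$n(q,h):=\sqrt{1-h^2}\,q+(0,0,h),\qquad z(q,h):=q+n(q,h).$$

The functional $\langle n(q,h),\cdot\rangle$ has the unique maximizer $q$ on $\operatorname{conv}\mathbb T$ and the unique maximizer $n(q,h)$ on $\mathbb B$. Hence $z(q,h)$ is an extreme point of $U$, and for $q'\in\mathbb T$ it belongs to $q'+\mathbb B$ exactly when $q'=q$. The mapping $z$ is a homeomorphism onto a compact subset of $U$.

Choose a $G_\delta$ set $N\subseteq\mathbb T\times[\frac14,\frac12]$ whose projection is $\mathbb T\setminus Q$, and put $U':=U\setminus z(N)$. This set is convex, since only extreme points were removed, and

$$q+\mathbb B\subseteq U'\iff q\in Q.\tag{3.10}$$

It is also an increasing union of compact sets $U'_k$. The compact sets $U_k:=U'_k\setminus\{y:0<y_3<1/k\}$ have the same union. Define

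$$L:=\operatorname{conv}\Big(\{0\}\cup\bigcup_{k\ge1}k^{-1}(U_k\times\{1\})\Big).$$

The set in parentheses is compact, so $L$ is compact. Let $f\ge0$ be its support function.

Suppose that $(y,1)\in\tau L$ with $\tau>0$. Then $(y,1)=\tau\sum_i\lambda_ik_i^{-1}(y_i,1)$ for finitely many $y_i\in U_{k_i}$ and $\lambda_i>0$ with $\sum_i\lambda_i\le1$. Thus $y$ is a convex combination of the $y_i$. This proves the nontrivial implication in

$$(y,1)\in\tau L\text{ for some }\tau>0\iff y\in U'.\tag{3.11}$$

If moreover $y=z(q,h)$ with $h>0$, extremality gives $y_i=y$, and therefore $1/k_i\le h$, for all $i$. Consequently,

$$(z(q,h),1)\in\tau L,\ h>0\quad\Longrightarrow\quad1\le\tau h.\tag{3.12}$$

By Lemma 2.1(ii), a subset of $\mathbb R\times\mathbb R_+$ is safe if and only if it lies in a half-plane $\{z:z_1+\tau z_2\ge0\}$ with $\tau>0$. The members of $\mathcal A(G)$ are the mappings $(y,s)\mapsto(\langle p,y\rangle,0)-\mu$ with $p\in\mathbb B$ and $\mu\in\mathbb R^2_+$. In (3.1) it suffices to consider $\mu=0$. Thus $A_q\in R_0(F,G)(0)$ if and only if, for each $p\in\mathbb B$, there is $\tau>0$ such that

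$$\langle q+p,y\rangle+s\le\tau f(y,s),\qquad\forall(y,s)\in X.$$

This inequality says that $(q+p,1)\in\tau L$. By (3.10) and (3.11), the condition is equivalent to $q\in Q$.

Finally, $A_q\in\partial^p_0(F-G)(0)$ would give one $\tau$ with $|y|+\langle q,y\rangle+s\le\tau f(y,s)$ on $X$. Then $(q+\mathbb B)\times\{1\}\subseteq\tau L$, which contradicts (3.12) as $h\downarrow0$. $\square$

## 4. Proper optimality conditions for a constrained DC programming problem

In this section, $F,G\in\Gamma_c(X,W_+)$, the set $S$ is as in Theorem 3.1, and we study

$$(Q_1)\qquad\min_{x\in S}\ \big(F(x)-G(x)\big).$$

For $x_0\in S$ and $\varepsilon\in W_+$, the proper optimality conditions of [7] have the form

$$\partial^s_\mu G(x_0)\subseteq C_{\mu+\varepsilon},\qquad\forall\mu\in W_+.\tag{4.1}$$

Write $N_\eta(S,x_0):=\partial^s_\eta\delta_S(x_0)$. In [7, Theorem 4.2],

$$C_\eta=\bigcup_{\eta_1,\eta_2}\big(\partial^p_{\eta_1}F(x_0)+N_{\eta_2}(S,x_0)\big).$$

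In [7, Theorem 4.4], $S=H^{-1}(-Z_+)$ for a convex cone $Z_+$ and a $Z_+$-convex mapping $H$, and

$$C_\eta=\bigcup_{\eta_1,\eta_2}\ \bigcup_{A\in N_{\eta_2}(-Z_+,H(x_0))}\partial^p_{\eta_1}(F+A\circ H)(x_0).$$

Here $\eta_1\notin-W_+\setminus\{0\}$, $\eta_2\in W_+$ and $\eta_1+\eta_2=\eta$, with $\eta_2=0$ if $\eta=0$.

**Theorem 4.1.** *Fix $G$ and $S$ as in Theorem 3.1, and use either definition of $C_\eta$. Condition (4.1) implies the proper $\varepsilon$-efficiency of $x_0$ for $(Q_1)$, for all $F\in\Gamma_c(X,W_+)$, $x_0\in S$ and $\varepsilon\in W_+$, if and only if $G$ is polyhedral on $S$.*

*Proof.* For $\eta\in W_+$, both definitions satisfy

$$\partial^p_\eta F(x_0)\subseteq C_\eta\subseteq\partial^p_\eta(F+\delta_S)(x_0).\tag{4.2}$$

For the first inclusion, take $\eta_2=0$ and the zero normal operator. For the second, let $A$ be a normal operator and $x\in S$. We have $A(x-x_0)\le\eta_2$ in the first case and $A(H(x)-H(x_0))\le\eta_2$ in the second. The inclusion follows because adding $W_+$ preserves safety.

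If $G$ is polyhedral on $S$, then (4.1) and (4.2) give $0\in R_\varepsilon(F+\delta_S,G)(x_0)$, and Theorem 3.1 yields proper $\varepsilon$-efficiency. Otherwise, (3.9) and (4.2) give data that satisfy (4.1) although $x_0$ is not properly $\varepsilon$-efficient. $\square$

The next example shows the mechanism of case (I) in its simplest form.

**Example 4.1.** Let $X=S=\mathbb R$, $W_+=\mathbb R^2_+$, $x_0=0$, $\varepsilon=0$ and

$$F(x):=(0,x^4),\qquad G(x):=(x^2,0).$$

Every affine minorant of $G$ lies below some $a_t(x):=(2tx-t^2,0)$. For $t=0$, we have $F-a_t\ge0$. For $t\ne0$, the number $2tx-t^2$ is positive only if $|x|>|t|/2$, and then it is at most $x^2\le4x^4/t^2$. Hence the weight $(1,4/t^2)$ is nonnegative on $(F-a_t)(\mathbb R)$, and (4.1) holds. However, $(F-G)(x)/x^2\to(-1,0)$ as $x\to0$, so $x_0$ is not properly efficient. The normalized weights approach the boundary of $W_+^*$ as $t\to0$.

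## 5. Application to a multiobjective fractional programming problem

Let $X=\mathbb R^n$ and $W_+=\mathbb R^m_+$, $m\geq 2$. Assume that the convex set $S=H^{-1}(-Z_+)$ is compact and has at least two points. Consider

$$(Q_2)\qquad\min_{x\in S}\ \Big(\frac{f_1(x)}{g_1(x)},\dots,\frac{f_m(x)}{g_m(x)}\Big),$$

where $f_j,g_j:\mathbb R^n\to\mathbb R$ are convex, with $f_j\ge0$ and $g_j>0$ on $S$. By compactness, there are constants $c_1,c_2>0$ with $c_1\le g_j\le c_2$ on $S$. This is hypothesis $(\mathcal H)$ of [7].

Let $x_0\in S$ and $\varepsilon\in\mathbb R^m_+$ satisfy $\nu_j:=f_j(x_0)/g_j(x_0)-\varepsilon_j\ge0$ for all $j$. Put

$$F:=(f_j)_j,\qquad G_\nu:=(\nu_jg_j)_j,\qquad\varepsilon_0:=(\varepsilon_jg_j(x_0))_j=(F-G_\nu)(x_0).$$

The proper optimality condition of [7, Theorem 5.1] is (4.1) for the data $(F,G_\nu,\varepsilon_0)$, with the second definition of $C_\eta$.

**Theorem 5.1.** *Fix $H$ and the denominators $g_1,\dots,g_m$ as above. This condition implies that $x_0$ is properly $\varepsilon$-efficient for $(Q_2)$ in Geoffrion's sense, for all numerators, points and tolerances as above, if and only if every $g_j$ is polyhedral on $S$. If some $g_j$ is not, there is a counterexample with $\varepsilon=0$.*

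*Proof.* Put $z(x):=(f_j(x)/g_j(x)-\nu_j)_j$, and let $z^+$ and $z^-$ denote positive and negative parts. Geoffrion's condition [7, Definition 5.1] says that, for some $\beta>0$,

$$\|z^-\|_\infty\le\beta\|z^+\|_\infty\tag{5.1}$$

for all $z=z(x)$ with $x\in S$. By Lemma 2.1(ii), a subset of $\mathbb R^m$ satisfies (5.1) for some $\beta$ exactly when it is safe. Multiplying the coordinates by factors in $[c_1,c_2]$ affects only the value of $\beta$. Therefore $x_0$ is properly $\varepsilon$-efficient for $(Q_2)$ if and only if $(F-G_\nu)(S)$ is safe. This means that $x_0$ is properly $\varepsilon_0$-efficient for $F-G_\nu$ on $S$, in agreement with [7, Lemma 5.1].

If every $g_j$ is polyhedral on $S$, so is $G_\nu$, and Theorem 4.1 proves sufficiency.

Otherwise, apply Proposition 3.1 to $G:=(g_j)_j$, and call the resulting mapping $\hat F$. A subsequence of $(x_k)$ converges to some $x_0\in S$, where $\hat F(x_0)=G(x_0)$. For small $\theta>0$, the components of $F_0:=(1-\theta)G+\theta\hat F$ are convex and positive on $S$. Take them as numerators, with $\varepsilon=0$. Then $\nu=(1,\dots,1)$ and $\varepsilon_0=0$, and (3.9) holds for $F_0$. By (4.2), the optimality condition is satisfied, although $x_0$ is not properly efficient. $\square$
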